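\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}

\title{Abstract convex approximations and nonsmooth operator equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article we extend Dolgopolik's necessary optimality conditions in terms of abstract convex approximations to
problems with a nonsmooth equality constraint taking values in an arbitrary Banach space. The constraint operator is
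continuous and is approximated only at the point of minimum. It need not be differentiable, Lipschitz continuous or
metrically regular. We prove a Lusternik-type theorem and a multiplier rule under the condition
$l + \kappa / \gamma < c$. Here $c$ is the covering constant of the approximation modulo compact sets, $l$ and $\kappa$
are the Lipschitz constant and the set-contraction constant of two summands of the remainder, and
$\gamma = 0.2784\ldots$ is the root of the equation $\gamma e^{1 + \gamma} = 1$. Then we show that this condition is
the best possible one in the class of Banach spaces: the multiplier rule can fail at every point of the segment
$l + \kappa / \gamma = c$, even for an operator having a surjective Fr\'echet derivative. As a particular case, we
obtain a multiplier rule for compact codifferentiable perturbations of smooth operators.
\end{abstract}

\section{Introduction}

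Inequality and equality constraints make very different demands on an approximation of a nonsmooth function. A strict
inequality survives a small error, so an upper estimate at one point is enough to handle it. An equation has to be
solved exactly, and in an infinite dimensional space an error of higher order can destroy its solutions. It is
therefore natural to ask which errors can be tolerated in the problem
\begin{equation} \label{Problem}
f_0(x) \to \inf, \quad x \in A, \quad F(x) = 0, \quad f_i(x) \le 0, \quad i \in I,
\end{equation}
where $F$ acts between Banach spaces $X$ and $Y$, the set $A$ is closed and convex, and $I$ is finite.

Dolgopolik \cite{Dolg} introduced upper abstract convex approximations, which give a common language for
quasidifferentials, codifferentials \cite{DemRub} and coexhausters. His general optimality condition
\cite[theorem~5.4]{Dolg} states that the maximum of the approximations of the functions $f_i$ is nonnegative on the
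contingent cone to the set defined by the remaining constraints. It does not describe this cone. Accordingly, the
multiplier rules \cite[propositions~5.11 and 5.13]{Dolg} are proved for $A = X$ and a continuously differentiable
operator $F$ with a surjective derivative.

For finitely many equality constraints much less is needed. Halkin \cite{Halkin} showed that differentiability at the
point of minimum and continuity near it suffice, and Ioffe \cite{Ioffe93} used fans to prove a multiplier rule with
Michel--Penot subdifferentials. Quasidifferentiable equality constraints were treated, under constraint qualifications,
in \cite{DolgMR, DolgCQ}; for related openness theorems see \cite{CFK}. For infinite dimensional $Y$ the available
nonsmooth results, to the best of our knowledge, use approximations that are valid near the point, such as strict
prederivatives and limiting coderivatives \cite{Ioffe81, Pales, Mord}, or rest on a regularity property of $F$
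\cite{GJO, Uderzo}. When the approximation is a surjective linear operator, it is known that one can add to it a mapping
with a small Lipschitz constant \cite{Graves} or a compact mapping \cite{Ricceri}; see also \cite{LedWal} on the
Lusternik theorem under weakened smoothness assumptions.

Our aim is to let the operator $F$ have, like the functions $f_i$, only a one-sided nonlinear approximation at a single
point, and to find the exact restriction on its remainder. We write the remainder as $\rho_1 + \rho_2$. The first term
is measured by its Lipschitz constant at zero and the second by its set-contraction constant $\kappa$ with respect to
the Hausdorff measure of noncompactness. The main result (theorem~\ref{ThMain}) is a multiplier rule for problem
(\ref{Problem}) that holds in all Banach spaces as soon as
\[
\lip \rho_1 + \frac{\kappa(\rho_2)}{\gamma} < c, \qquad \gamma e^{1 + \gamma} = 1, \quad \gamma = 0.2784\ldots,
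\]
where $c$ is the covering constant of the approximation modulo compact sets. The two multiplier rules from \cite{Dolg}
correspond to a linear approximation with $\lip \rho_1 = 0$ and $\rho_2 = 0$. Darbo's fixed point theorem \cite{Darbo}
suggests that $\gamma$ could be replaced by $1$. This is false: theorem~\ref{ThSharp} gives a counterexample at every
point of the segment on which the inequality turns into an equality. Both results seem to be new even for an operator
$F$ that is Fr\'echet differentiable at the point of minimum. For $\dim Y < \infty$ the inequality is satisfied
automatically, and our contribution concerns the infinite dimensional case.

Several ingredients of the proofs are borrowed. The scalarization of $F$ follows the theory of fans
\cite{Ioffe81, Ioffe93} and of scalarly quasidifferentiable mappings \cite{GJO, Uderzo}. We combine Ky Fan's minimax
inequality for two functions \cite{Fan} with successive corrections in the manner of Graves \cite{Graves}, performed on
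finite sets instead of points. The remainder is expanded in a telescoping series, as in the fundamental lemma of
interpolation theory \cite{BerghLof}, and the series is averaged over the shifts of a geometric scale. Such averaging,
and the number $1 / \gamma = 3.591\ldots$, are familiar from search and minimum latency problems \cite{KRT, GoemKlein}.

\section{Preliminaries}

This section contains the notation, two auxiliary results on functions defined on a dual ball, and the definition of the
constants by which remainders will be measured.

\subsection{Functions on the dual ball}

All spaces are real, and $X$, $Y$ are Banach spaces with closed unit balls $B_X$, $B_Y$. The closed unit ball of $Y^*$
is denoted by $B^*$ and always carries the weak${}^*$ topology. Let $\mathcal{U}$ be the convex cone of all positively
homogeneous functions $a \colon Y^* \to \mathbb{R}$ that are upper semicontinuous (u.s.c.) on $B^*$. If $Z \subset Y$ is
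nonempty and compact, then its support function $s_Z(y^*) = \max_{z \in Z} \langle y^*, z \rangle$ is continuous on
$B^*$, so that $\pm s_Z \in \mathcal{U}$. We write $\partial$ for the subdifferential of a convex function, $N_A(x)$ for
the normal cone to a convex set, and $T_M(x)$ for the contingent cone.

The number $\gamma$ is the positive root of the equation $\gamma e^{1 + \gamma} = 1$. Since
$\gamma e^s = e^{s - 1 - \gamma} \ge s - \gamma$, one has
\begin{equation} \label{Gamma}
s \le \gamma (1 + e^s) \quad \forall s \in \mathbb{R}, \quad \text{with equality for } s = 1 + \gamma.
\end{equation}

\begin{proposition} \label{PrFinite}
Suppose that a nonempty family $\{ a_j \} \subset \mathcal{U}$ satisfies $\inf_j a_j \le 0$ on $Y^*$. Then for any
$\eta > 0$ it has a finite subfamily whose minimum does not exceed $\eta \| y^* \|$ for all $y^* \in Y^*$.
\end{proposition}

\begin{proof}
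The open sets $\{ y^* \in B^* \mid a_j(y^*) < \eta \}$ cover the compact set $B^*$. Take a finite subcover and use
positive homogeneity.
\end{proof}

The next statement is a particular case of Ky Fan's theorem \cite{Fan}. We include its short proof.

\begin{proposition} \label{PrMinimax}
Let $P \subset X$ be the convex hull of a nonempty finite set, and let $R \colon P \to Y$ be continuous. Suppose that
$G \colon B^* \times P \to \mathbb{R}$ is u.s.c. in the first variable, convex in the second one, and
$\langle y^*, R(v) \rangle \le G(y^*, v)$ on $B^* \times P$. Then
\[
\min_{v \in P} \| R(v) \| \le \sup_{y^* \in B^*} \inf_{v \in P} G(y^*, v).
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails, and let $a$ lie strictly between its two sides. The open sets
$\{ y^* \in B^* \mid G(y^*, v) < a \}$, $v \in P$, cover $B^*$. A partition of unity subordinate to a finite subcover
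gives, by convexity, a continuous mapping $u \colon B^* \to P$ with $G(y^*, u(y^*)) < a$ for all $y^*$. In the same way
one gets a continuous mapping $j \colon P \to B^*$ with $\langle j(v), R(v) \rangle > a$ for all $v$. By Brouwer's
theorem $v = u(j(v))$ for some $v \in P$. Then $a < \langle j(v), R(v) \rangle \le G(j(v), u(j(v))) < a$, which is
impossible.
\end{proof}

\subsection{Remainders}

The Hausdorff measure of noncompactness $\chi(Q) \in [0, +\infty]$ of a subset $Q$ of a Banach space is the infimum of
those $\eta > 0$ for which $Q$ has a finite $\eta$-net in this space (see \cite{AKPRS}). The measure of a finite union is
the largest of the measures of its members, and $\chi([0, a] Q) = a \chi(Q)$ for $a > 0$.

\begin{definition}
A mapping $\rho$ from a neighbourhood of zero in $X$ to a Banach space is called a remainder if the mappings
$\rho^t(v) = \rho(t v) / t$ tend to zero as $t \downarrow 0$ uniformly on every compact subset of $X$. By $\lip \rho$ we
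denote the infimum of the Lipschitz constants of $\rho$ on balls centred at zero. By $\kappa(\rho)$ we denote the infimum
of those $k \ge 0$ for which there exists $t_0 > 0$ such that
\begin{equation} \label{Kappa}
\chi \Big( \bigcup_{0 < t \le t_0} \rho^t(Q) \Big) \le k \chi(Q) \quad \forall Q \subset B_X.
\end{equation}
\end{definition}

Every mapping $\rho(v) = o(\| v \|)$ is a remainder. Since $\rho^t(v) = b \rho^{t b}(v / b)$, inequality (\ref{Kappa})
extends to the subsets of any ball $b B_X$, with $t_0 / b$ in place of $t_0$. The following proposition shows that the
definition of $\kappa$ covers the usual compact and $k$-set contractive mappings.

\begin{proposition} \label{PrKappa}
\begin{enumerate}
\item If $\rho = T \circ \rho_0$, where $\rho_0$ is a remainder and $T$ is a compact linear operator, then
$\kappa(\rho) = 0$. In particular, $\kappa(\rho) = 0$ for every remainder with values in a finite dimensional space.

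\item If $\rho(v) = o(\| v \|)$ and $\chi(\rho(Q)) \le k \chi(Q)$ for all subsets $Q$ of a ball $t_0 B_X$, then
$\kappa(\rho) \le k$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. It is enough to check that $\| \rho_0(v) \| / \| v \|$ is bounded near zero, since then all the sets $\rho^t(B_X)$
with small $t$ lie in one compact set. If it is not, there are $v_j$ with $0 < \| v_j \| \le j^{-2}$ and
$\| \rho_0(v_j) \| \ge j \| v_j \|$. Put $t_j = j \| v_j \|$ and $w_j = v_j / t_j$. Then $t_j \to 0$, $w_j \to 0$ and
$\| \rho_0^{t_j}(w_j) \| \ge 1$, contrary to the definition of a remainder.

2. Let $Q \subset B_X$ and $\eta > 0$. Choose $\tau \in (0, t_0)$ such that $\rho^t(B_X) \subset \eta B_Y$ for
$t \le \tau$, and divide $[\tau, t_0]$ into finitely many intervals $[t', t'']$ with $t'' \le (1 + \eta) t'$. For
$t \in [t', t'']$ the set $\rho^t(Q)$ lies in $[0, 1 / t'] \rho([0, t''] Q)$, and the measure of this set is at most
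$(1 + \eta) k \chi(Q)$. Letting $\eta \downarrow 0$ one obtains (\ref{Kappa}).
\end{proof}

\section{Convex approximations of nonsmooth operators}

In this section we define the approximations of the equality constraint and prove a solvability theorem for it. From now
on $A \subset X$ is a closed convex set, $x^* \in A$, and $F$ is a continuous mapping from a neighbourhood of $x^*$ to
$Y$ with $F(x^*) = 0$. Put $M = \{ x \in A \mid F(x) = 0 \}$.

\subsection{Definitions and examples}

\begin{definition} \label{DefApprox}
Let $V \subset X$ be an open convex neighbourhood of zero. A function $\psi \colon Y^* \times V \to \mathbb{R}$ is called
a scalarized upper convex approximation of $F$ at $x^*$ with remainder $\rho$ if
\begin{enumerate}
\item for any $y^* \in Y^*$ the function $\psi(y^*, \cdot)$ is convex and continuous, and $\psi(y^*, 0) = 0$;

\item $\psi(\cdot, v) \in \mathcal{U}$ for any $v \in V$;

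\item $\rho$ is a remainder with values in $Y$, and for all $v$ in a neighbourhood of zero
\begin{equation} \label{Approx}
\langle y^*, F(x^* + v) \rangle \le \psi(y^*, v) + \langle y^*, \rho(v) \rangle \quad \forall y^* \in Y^*.
\end{equation}
\end{enumerate}
\end{definition}

As in \cite{Dolg}, the approximation need not be homogeneous in $v$. Denote $D = (A - x^*) \cap V$, and let
$\partial \psi(y^*, 0)$ be the subdifferential of $\psi(y^*, \cdot)$ at zero.

\begin{definition} \label{DefCover}
The essential covering constant $c(\psi, A)$ is the supremum of those $c \ge 0$ for which there exist $r > 0$ and
a nonempty compact set $Z \subset Y$ with the following property: for any $y^* \in Y^*$ there is $v \in D \cap r B_X$
such that
\[
\frac{1}{r} \psi(y^*, v) \le s_Z(y^*) - c \| y^* \|.
\]
\end{definition}

By convexity, this property is preserved when $r$ is decreased. Hence $c(\psi, A)$ does not change when $V$ is shrunk.
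Our basic assumption is that $\rho$ is the sum of two remainders $\rho_1$ and $\rho_2$ such that
\begin{equation} \label{Condition}
\lip \rho_1 + \frac{\kappa(\rho_2)}{\gamma} < c(\psi, A).
\end{equation}
If $\dim Y < \infty$, then $c(\psi, A) = +\infty$ (take $Z = c B_Y$ and $v = 0$), and (\ref{Condition}) holds with
$\rho_1 = 0$.

\begin{example} \label{ExLinear}
Let $F$ be Fr\'echet or Hadamard differentiable at $x^*$ with derivative $L$. Then
$\psi(y^*, v) = \langle y^*, L v \rangle$ satisfies definition~\ref{DefApprox} with $\rho(v) = F(x^* + v) - L v$. If
$A = X$ and $\| L^* y^* \| \ge a \| y^* \|$ for all $y^*$, then $c(\psi, A) \ge a$.
\end{example}

\begin{example} \label{ExLattice}
Let $E$ be a Banach lattice and $F = S + T \circ G$. Here $S$ is strictly differentiable at $x^*$ with derivative $L$,
the mapping $G$ takes values in $E$ and is continuous near $x^*$, and $T \colon E \to Y$ is a compact linear operator.
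Suppose that near zero
\begin{equation} \label{TwoSided}
\Psi(v) \le G(x^* + v) - G(x^*) - \rho_0(v) \le \Phi(v),
\end{equation}
where $\rho_0$ is a remainder, $\Phi \colon V \to E$ is convex, $\Psi \colon V \to E$ is concave, and both of them vanish
at zero and are Lipschitz continuous with a constant $\Lambda$. For instance, let $G$ be codifferentiable, with increment
$\Phi_0 + \Psi_0 + \rho_0$, where $\Phi_0$ and $\Psi_0$ have the properties just listed. Then (\ref{TwoSided}) holds with
$\Phi = \Phi_0 + Q$ and $\Psi = P + \Psi_0$ for any bounded linear operators $P \le \Phi_0$ and $Q \ge \Psi_0$. Define
\[
\psi(y^*, v) = \langle y^*, L v \rangle + \langle (T^* y^*)^+, \Phi(v) \rangle - \langle (T^* y^*)^-, \Psi(v) \rangle.
\]
The operator $T^*$ is continuous from $B^*$ to the norm topology of $E^*$, and the lattice operations are norm
continuous. Therefore $\psi$ satisfies definition~\ref{DefApprox} with $\rho = \rho_1 + \rho_2$, where
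$\rho_1(v) = S(x^* + v) - S(x^*) - L v$ and $\rho_2 = T \circ \rho_0$. Moreover, $\lip \rho_1 = \kappa(\rho_2) = 0$.

Suppose in addition that
\begin{equation} \label{Codim}
L \big( (A - x^*) \cap B_X \big) + Z_0 \text{ has an interior point for some compact set } Z_0 \subset Y.
\end{equation}
By the open mapping theorem this is so when $A = X$ and the range of $L$ has finite codimension. After a shift of $Z_0$
the set in (\ref{Codim}) contains a ball $2 a B_Y$, $a > 0$. Hence for any $y^*$ there is $w \in (A - x^*) \cap B_X$ with
$\langle y^*, L w \rangle \le s_{-Z_0}(y^*) - a \| y^* \|$. If $0 < r \le 1$ and $r B_X \subset V$, then
\[
\frac{1}{r} \psi(y^*, r w) \le s_{-Z_0}(y^*) + 2 \Lambda \| T^* y^* \| - a \| y^* \| = s_Z(y^*) - a \| y^* \|,
\]
where $Z = - Z_0 + 2 \Lambda \cl T(B_E)$. Thus $c(\psi, A) \ge a$, and (\ref{Condition}) is satisfied.
\end{example}

\subsection{A Lusternik-type theorem}

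\begin{theorem} \label{ThSolv}
Let $\psi$ be a scalarized upper convex approximation of $F$ at $x^*$ satisfying (\ref{Condition}), and let
$U \subset X$ be an open convex set with $U \cap D \ne \emptyset$. Suppose that for any $y^* \ne 0$ there exists
$v \in U \cap D$ such that $\psi(y^*, v) < 0$. Then there is a compact set $K \subset U$ such that
$M \cap (x^* + t K) \ne \emptyset$ for all sufficiently small $t > 0$. In particular, $U \cap T_M(x^*) \ne \emptyset$.
\end{theorem}

\begin{proof}
Fix $l > \lip \rho_1$, $k > \kappa(\rho_2)$ and $c < c(\psi, A)$ with $l + k / \gamma < c$. Let $r$ and $Z$ correspond to
$c$ in definition~\ref{DefCover}. One can suppose that $0 \in Z$, so that $s_Z \ge 0$. Put $W = (r^{-1} D) \cap B_X$ and
$\vartheta(y^*, w) = \psi(y^*, r w) / r$. Then
\begin{equation} \label{Cover}
\inf_{w \in W} \vartheta(y^*, w) \le s_Z(y^*) - c \| y^* \| \quad \forall y^* \in Y^*.
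\end{equation}

\emph{Step 1.} We show that there are a bounded convex set $C \subset D$ and $\varepsilon > 0$ such that
\begin{equation} \label{Start}
C + \varepsilon B_X \subset U, \qquad \inf_{v \in C} \psi(y^*, v) + \varepsilon s_Z(y^*) \le 0 \quad \forall y^* \in Y^*.
\end{equation}
Take $\bar{v} \in U \cap D$ and $\tau \in (0, 1)$ so small that the set $C_0 = (1 - \tau) \bar{v} + \tau r W \subset D$
satisfies $C_0 + \tau B_X \subset U$. The set
\[
O = \{ y^* \in B^* \mid (1 - \tau) \psi(y^*, \bar{v}) + \tau r s_Z(y^*) < \tau r c / 2 \}
\]
is open in $B^*$ and contains zero. If $y^* \in O$ and $\| y^* \| = 1$, then convexity and (\ref{Cover}) give
$\inf_{v \in C_0} \psi(y^*, v) \le - \tau r c / 2$. The compact set $B^* \setminus O$ is covered by the open sets
$\{ y^* \in B^* \mid \psi(y^*, v) < - \delta \}$, where $v \in U \cap D$ and $\delta > 0$. Choose a finite subcover, and
let $C$ be the convex hull of $C_0$ and the corresponding points $v$. Then
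$\inf_{v \in C} \psi(y^*, v) \le - \delta \| y^* \|$ on $Y^*$ for some $\delta > 0$. Since $U$ is open and convex and $Z$
is bounded, (\ref{Start}) holds for small $\varepsilon$.

\emph{Step 2.} We construct $K$. Choose an integer $d \ge 1$ so large that for $h = (1 + \gamma) / d$
\[
c_0 := l e^h + \frac{k}{\gamma} \cdot \frac{h}{1 - e^{-h}} < c.
\]
For $n \in \mathbb{Z}$ put $\beta_n = \varepsilon e^{- n h}$ and $\alpha_n = \beta_{n - 1} - \beta_n$, so that
$\sum_{j > n} \alpha_j = \beta_n$. The equality case of (\ref{Gamma}) gives $(1 + e^{d h}) / d = h / \gamma$, whence
\begin{equation} \label{Identity}
l \alpha_n + \frac{k}{d} (\beta_n + \beta_{n - d}) = c_0 \alpha_{n + 1}.
\end{equation}
Fix $t_0 > 0$ such that the mappings $\rho_1^t$, $t \le t_0$, are $l$-Lipschitz on a ball centred at zero and containing
$C + \varepsilon B_X$, and $\rho_2$ satisfies the inequality in (\ref{Kappa}), with a constant smaller than $k$, for all
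subsets $Q$ of this ball.

We define by induction a nonempty finite set $P_0 \subset C$ and, for $n \ge 1$, finite sets $P_n \subset W$ with
$0 \in P_n$ and nonempty compact sets $Z_n \subset c_0 \alpha_n B_Y$. They will be chosen so that the functions
\[
\Delta_n(y^*) = \min_{v \in P_0} \psi(y^*, v)
+ \sum_{j = 1}^n \Big( \alpha_j \min_{w \in P_j} \vartheta(y^*, w) + s_{Z_j}(y^*) \Big) + \beta_n s_Z(y^*),
\]
which belong to $\mathcal{U}$, satisfy
\begin{equation} \label{Induction}
\Delta_n(y^*) \le (c - c_0) \alpha_{n + 1} \| y^* \| \quad \forall y^* \in Y^*, \quad n \ge 0.
\end{equation}
The set $P_0$ exists by (\ref{Start}) and proposition~\ref{PrFinite}. Put $\Gamma_n = \{ 0 \}$ for $n < 0$. Suppose that
$P_0, \ldots, P_n$ and $Z_1, \ldots, Z_n$ are already defined, and let
\[
K_n = \co P_0 + \sum_{j = 1}^n \alpha_j \co P_j, \qquad S_n = \{ 0 \} \cup \bigcup_{0 < t \le t_0} \rho_1^t(K_n).
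\]
The set $S_n$ is a continuous image of $[0, t_0] \times K_n$, so it is compact. Furthermore,
$K_n + \beta_n B_X \subset C + \varepsilon B_X$ and $\chi(K_n + \beta_n B_X) \le \beta_n$. Hence there is a finite set
$\Gamma_n \subset Y$ containing zero and such that
\begin{equation} \label{Nets}
\rho_2^t(K_n + \beta_n B_X) \subset \Gamma_n + k \beta_n B_Y \quad \forall t \in (0, t_0].
\end{equation}
Define
\[
Z_{n + 1} = \Big( S_n - S_n + \frac{1}{d} (\Gamma_n - \Gamma_{n - d}) \Big) \cap c_0 \alpha_{n + 1} B_Y.
\]
This set is compact and contains zero. The functions
\[
\Delta_n + s_{Z_{n + 1}} + \alpha_{n + 1} \big( \vartheta(\cdot, w) - s_Z \big), \quad w \in W,
\]
belong to $\mathcal{U}$. By (\ref{Cover}) and (\ref{Induction}) their infimum at $y^*$ is at most
$\big( (c - c_0) + c_0 - c \big) \alpha_{n + 1} \| y^* \| = 0$. Proposition~\ref{PrFinite} now gives a finite set
$P_{n + 1} \subset W$ for which (\ref{Induction}) holds with $n + 1$ in place of $n$. Adding zero to $P_{n + 1}$ does not
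violate this inequality, and the induction is complete.

Let $K = \co P_0 + \sum_{j \ge 1} \alpha_j \co P_j$. The series converges uniformly, so $K$ is a continuous image of the
compact space $\prod_{j \ge 0} \co P_j$. Thus $K$ is compact, and
\[
K_n \subset K_{n + 1} \subset K \subset K_n + \beta_n B_X \subset U \quad \forall n \ge 0.
\]

\emph{Step 3.} We estimate the remainder on $K$. For all sufficiently small $t \in (0, t_0]$ the mapping $F$ is
continuous on $x^* + t K$, inequality (\ref{Approx}) holds on $t K$, and
\begin{equation} \label{SmallT}
t (1 + \varepsilon / r) \le 1, \qquad \| \rho_1^t(v) \| \le l \alpha_0, \quad
\| \rho_2^t(v) \| \le k \varepsilon \quad \forall v \in K.
\end{equation}
Fix such a $t$. Let $v \in K$, and let $v_n \in K_n$ be the partial sums of a series representing $v$. Put $y_{-1} = 0$
and $y_n = \rho_1^t(v_n)$ for $n \ge 0$. Then $y_n, y_{n - 1} \in S_n$ and $\| y_n - y_{n - 1} \| \le l \alpha_n$ for all
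$n \ge 0$. For every $n \in \mathbb{Z}$ choose $z_n \in \Gamma_n$ with $\| z_n - \rho_2^t(v) \| \le k \beta_n$. This is
possible by (\ref{Nets}) for $n \ge 0$ and by (\ref{SmallT}) for $n < 0$. In view of (\ref{Identity}),
\[
b_{n + 1} := y_n - y_{n - 1} + \frac{1}{d} (z_n - z_{n - d}) \in Z_{n + 1} \quad \forall n \ge 0.
\]
Since $z_n = 0$ for $n < 0$, one has
\[
\sum_{j = 1}^{n + 1} b_j = y_n + \frac{1}{d} \sum_{j = n - d + 1}^n z_j \to \rho_1^t(v) + \rho_2^t(v) = \rho^t(v)
\quad \text{as } n \to \infty.
\]
Consequently,
\begin{equation} \label{RemEst}
\langle y^*, \rho^t(v) \rangle \le \sum_{j = 1}^n s_{Z_j}(y^*) + c_0 \beta_n
\quad \forall v \in K, \; y^* \in B^*, \; n \ge 0.
\end{equation}

\emph{Step 4.} Let $v = v_0 + \sum_{j = 1}^n \alpha_j w_j \in K_n$, where $v_0 \in \co P_0$ and $w_j \in \co P_j$. By the
first inequality in (\ref{SmallT}), the point $t v$ is a convex combination of the points
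$v_0, r w_1, \ldots, r w_n, 0$ of $D$. Hence $t v \in D$ and
\begin{equation} \label{ConvEst}
\frac{1}{t} \psi(y^*, t v) \le \psi(y^*, v_0) + \sum_{j = 1}^n \alpha_j \vartheta(y^*, w_j).
\end{equation}
By (\ref{Approx}) and (\ref{RemEst}), proposition~\ref{PrMinimax} applies to $P = K_n$ and
\[
R(v) = \frac{1}{t} F(x^* + t v), \qquad
G(y^*, v) = \frac{1}{t} \psi(y^*, t v) + \sum_{j = 1}^n s_{Z_j}(y^*) + c_0 \beta_n.
\]
From (\ref{ConvEst}) and (\ref{Induction}) one gets
$\inf_{v \in K_n} G(y^*, v) \le \Delta_n(y^*) + c_0 \beta_n \le c \beta_n$ for all $y^* \in B^*$. So there is
$u_n \in K_n$ with $\| F(x^* + t u_n) \| \le t c \beta_n$ and $x^* + t u_n \in A$. Any cluster point $u \in K$ of the
sequence $\{ u_n \}$ satisfies $x^* + t u \in M$. The last assertion of the theorem follows from the compactness of $K$.
\end{proof}

\begin{corollary} \label{CorLusternik}
Let $\psi$ satisfy (\ref{Condition}), and let
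\begin{equation} \label{Normal}
0 \notin \partial \psi(y^*, 0) + N_A(x^*) \quad \forall y^* \ne 0.
\end{equation}
Then $\dist(x^* + t v, M) = o(t)$ as $t \downarrow 0$ for every $v \in D$ such that $\psi(\cdot, v) \le 0$.
\end{corollary}

\begin{proof}
By (\ref{Normal}), for any $y^* \ne 0$ there is $w \in D$ with $\psi(y^*, w) < 0$. Then
$\psi(y^*, (1 - \tau) v + \tau w) < 0$ for all $\tau \in (0, 1]$. Hence theorem~\ref{ThSolv} applies to every open ball
$U$ centred at $v$.
\end{proof}

\section{Necessary optimality conditions}

We now return to problem (\ref{Problem}). First we treat arbitrary abstract convex approximations of the functions
$f_i \colon X \to \mathbb{R}$, and then we specialize the result to codifferentials and coexhausters. Let
$I_0 = \{ 0 \} \cup I$ and $I(x^*) = \{ 0 \} \cup \{ i \in I \mid f_i(x^*) = 0 \}$.

\subsection{General necessary conditions for a minimum}

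Let $H$ be any set of functions from $X$ to $\overline{\mathbb{R}}$. A function is $H$-convex if it is the supremum of
a nonempty subset of $H$. We call an $H$-convex function $\varphi$ with $\varphi(0) = 0$ a Hadamard upper $H$-convex
approximation of $f$ at $x^*$ if, for some real-valued remainder $\omega$ and all $v$ near zero,
\[
f(x^* + v) - f(x^*) \le \varphi(v) + \omega(v).
\]
Every strong upper $H$-convex approximation in the sense of \cite{Dolg} that vanishes at zero has this property. Given
such approximations $\varphi_i$ of $f_i$, $i \in I_0$, put
\[
g(v) = \max \big\{ \varphi_0(v), \; \varphi_i(v) + f_i(x^*), \; i \in I \big\}, \qquad
g^{\uparrow}(v) = \limsup_{t \downarrow 0, \; v' \to v} \frac{g(t v')}{t}.
\]
In \cite[theorem~5.4]{Dolg} the function $g$ is Lipschitz continuous near zero and subhomogeneous, i.e.
$g(t v) \le t g(v)$ for $t \in (0, 1)$. In that case $g^{\uparrow} \le g$, and $g^{\uparrow}$ can be replaced by $g$
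below.

\begin{theorem} \label{ThMain}
Let $x^*$ be a point of local minimum of problem (\ref{Problem}), and let $\varphi_i$, $i \in I_0$, be Hadamard upper
$H$-convex approximations of $f_i$ at $x^*$. Let $\psi$ be a scalarized upper convex approximation of $F$ at $x^*$ with
remainder $\rho_1 + \rho_2$ such that $\lip \rho_1 + \kappa(\rho_2) / \gamma < c(\psi, A)$. Then the following
statements hold.
\begin{enumerate}
\item One has $g^{\uparrow} \ge 0$ on $T_M(x^*)$. For any open convex set $U$ that meets $D$ and on which
$g^{\uparrow} < 0$, there exists $y^* \ne 0$ such that $\psi(y^*, v) \ge 0$ for all $v \in U \cap D$.

\item If the functions $\varphi_i$ are convex and continuous at zero, then there exist $\lambda_i \ge 0$,
$i \in I(x^*)$, and $y^* \in Y^*$, not all equal to zero, such that
\begin{equation} \label{Rule}
0 \in \sum_{i \in I(x^*)} \lambda_i \partial \varphi_i(0) + \partial \psi(y^*, 0) + N_A(x^*).
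\end{equation}
If (\ref{Normal}) is satisfied as well, then one can take $\sum_i \lambda_i = 1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The first assertion is proved by the argument of \cite[theorem~5.4]{Dolg}, which works for any set $M$. The function
$f = \max \{ f_0 - f_0(x^*), \; f_i, \; i \in I \}$ is nonnegative on $M$ near $x^*$. If $x^* + t_j v_j \in M$,
$t_j \downarrow 0$ and $v_j \to v$, then $0 \le f(x^* + t_j v_j) \le g(t_j v_j) + o(t_j)$, and so
$g^{\uparrow}(v) \ge 0$. It follows that $U \cap T_M(x^*) = \emptyset$, and theorem~\ref{ThSolv} gives the required
$y^*$.

2. Shrinking $V$, one can suppose that all $\varphi_i$ are finite and continuous on $V$. Then $g$ is convex and
continuous on $V$ and $g(0) = 0$, whence $g^{\uparrow} \le g$ on $V$. Put $U = \{ v \in V \mid g(v) < 0 \}$. We use the
optimality condition for a continuous convex function on a convex set and the formula for the subdifferential of
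a maximum \cite{IoffeTih}.

If $U \cap D = \emptyset$, then zero minimizes $g$ on $D$, and (\ref{Rule}) holds with $\sum_i \lambda_i = 1$ and
$y^* = 0$. Otherwise the first part gives $y_0^* \ne 0$ such that zero minimizes $\max \{ g, \psi(y_0^*, \cdot) \}$ on
$D$. Hence there are $\lambda_i \ge 0$ and $\mu \ge 0$ with $\sum_i \lambda_i + \mu = 1$ and
\[
0 \in \sum_{i \in I(x^*)} \lambda_i \partial \varphi_i(0) + \mu \, \partial \psi(y_0^*, 0) + N_A(x^*).
\]
This is (\ref{Rule}) with $y^* = \mu y_0^*$. Finally, under (\ref{Normal}) the numbers $\lambda_i$ cannot all vanish, and
one can divide the multipliers by their sum.
\end{proof}

\subsection{Some particular cases}

Let $C_i \subset \mathbb{R} \times X^*$, $i \in I_0$, be bounded convex sets, compact in the product of the standard and
the weak${}^*$ topologies, such that $\max_{(a, p) \in C_i} a = 0$ and
\begin{equation} \label{Ci}
f_i(x^* + v) - f_i(x^*) \le \max_{(a, p) \in C_i} \big( a + p(v) \big) + o(\| v \|).
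\end{equation}
If $f_i$ is Fr\'echet codifferentiable at $x^*$, with the codifferential normalized as in \cite{Dolg}, one can take
$C_i = \underline{d} f_i(x^*) + \{ (0, q_i) \}$ for any $(0, q_i) \in \overline{d} f_i(x^*)$. If $f_i$ has a Fr\'echet
upper coexhauster, one can take any of its members with $\max_{(a, p) \in C_i} a = 0$.

\begin{proposition} \label{PrCodiff}
Let $x^*$ be a point of local minimum of problem (\ref{Problem}), where $F = S + T \circ G$ is as in
example~\ref{ExLattice} and (\ref{Codim}) holds. Then for any such sets $C_i$ there exist $(0, p_i) \in C_i$ and
multipliers $\lambda_i \ge 0$, $i \in I(x^*)$, and $y^* \in Y^*$, not all equal to zero, for which
\[
0 \in \sum_{i \in I(x^*)} \lambda_i p_i + L^* y^* + \partial \big( (T^* y^*)^+ \circ \Phi \big)(0)
+ \partial \big( - (T^* y^*)^- \circ \Psi \big)(0) + N_A(x^*).
\]
\end{proposition}

\begin{proof}
The maximum in (\ref{Ci}) is a continuous convex function $\varphi_i$ with
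$\partial \varphi_i(0) = \{ p \mid (0, p) \in C_i \}$ (see \cite[section~4.2]{IoffeTih}). Apply theorem~\ref{ThMain} to
the function $\psi$ from example~\ref{ExLattice} and use the sum rule for subdifferentials.
\end{proof}

For $G = 0$, $A = X$ and a surjective operator $L$ one has $\sum_i \lambda_i > 0$, and the proposition reduces to
\cite[propositions~5.11 and 5.13]{Dolg}.

\begin{example}
Let $Y = E = C[0, 1]$, $X = Y \times Y$, $A = X$ and $x^* = 0$. Consider the constraint
\[
u(\tau) = \int_0^{\tau} \Big( |u(s)| - |w(s)| + \omega(u(s)) \Big) \, ds \quad \forall \tau \in [0, 1],
\]
where $\omega(a) = a^2 \sin (a^{-3})$ and $\omega(0) = 0$. The corresponding operator is neither differentiable at zero
nor Lipschitz continuous near it. Proposition~\ref{PrCodiff} applies with $S(u, w) = - u$, the operator of integration as
$T$, and
\[
\Phi(u, w) = |u| - q w, \qquad \Psi(u, w) = p u - |w|
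\]
for every pair of functions $p, q \in B_Y$.
\end{example}

\section{Sharpness of the condition on the remainder}

In this section we show that no point can be added on the boundary of the region described by (\ref{Condition}). The
main step is the construction of a quotient mapping and a set contraction, with constant close to $\gamma$, that have no
coincidence point.

\subsection{A set contraction without coincidence points}

Let $Y_1 \subset Y_2 \subset \ldots$ be finite dimensional subspaces of a Banach space $Y$ with dense union. Let $X$ be
the space of all sequences $v = (u_n)$, $u_n \in Y_n$, with the finite norm $\| v \| = \sum_n \| u_n \|$, and put
\begin{equation} \label{Quotient}
L v = \sum_{n \ge 1} u_n, \qquad a_n(v) = \sum_{j > n} \| u_j \|.
\end{equation}
Then $\| L^* y^* \| = \sup_n \| y^*|_{Y_n} \| = \| y^* \|$ for all $y^* \in Y^*$. In particular, $L$ is surjective.

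\begin{proposition} \label{PrTree}
For any integer $m \ge 2$ one can choose $Y$, the subspaces $Y_n$ and a continuous mapping $\Theta \colon X \to B_Y$ so
that for all $v \in X$ and $n \ge 1$
\[
\Theta(v) \ne L v, \qquad \dist(\Theta(v), Y_{n + 1}) \le k_m a_n(v), \quad
\text{where } k_m = \gamma \Big( 1 + \frac{3}{m} \Big) e^{1 / m}.
\]
\end{proposition}

\begin{proof}
Put $h = 1 / m$, $J = m^2 + 1$ and $b_j = e^{- j h}$.

\emph{The space.} Consider all sequences $\nu = (n_1, \ldots, n_j)$ of positive integers of length $|\nu| = j \le J$.
Sequences of length $J$ are called leaves, and $\lambda|j$ is the initial segment of $\lambda$ of length $j$. Take
a vector space with a basis $\{ e_{\nu} \}$ indexed by the nonempty sequences, and put $e_{\emptyset} = 0$. Let $\| y \|$
be the supremum of $|\phi(y)|$ over all linear functionals $\phi$ such that
\[
|\phi(e_{\lambda}) - \phi(e_{\lambda|j})| \le b_j \quad \text{for all leaves } \lambda \text{ and } 0 \le j < J
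\]
(this is a norm of the Arens--Eells type \cite{ArensEells}). The supremum is finite, since $|\phi(e_{\nu})| \le 2$. It is
positive for $y \ne 0$, since the coordinate functionals multiplied by $b_{J - 1}$ are admissible. Let $Y$ be the
completion, and let $Y_n$ be the span of those $e_{\nu}$ for which all entries of $\nu$ are less than $n$. By
construction $\| e_{\lambda} - e_{\lambda|j} \| \le b_j$, and in particular $\| e_{\lambda} \| \le 1$.

\emph{The mapping.} For $v \in X$ and $\beta > 0$ let $N(v, \beta) = \min \{ n \ge 1 \mid a_n(v) < \beta \}$. For
$\omega \in [e^{-h}, 1]$ define a leaf with nondecreasing entries, and then its mean value, by
\[
\lambda(v, \omega) = \big( N(v, \omega b_0), \ldots, N(v, \omega b_{J - 1}) \big), \qquad
\Theta_0(v) = \frac{1}{1 - e^{-h}} \int_{e^{-h}}^1 e_{\lambda(v, \omega)} \, d\omega.
\]
The integrand is a step function of $\omega$. For all but countably many $\omega$ none of the numbers $\omega b_j$ equals
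any of the numbers $a_n(v)$, and then $\lambda(\cdot, \omega)$ is constant near $v$. By the dominated convergence theorem
$\Theta_0$ is continuous. Put $\Theta = \gamma (1 + 3 / m) \Theta_0$. Since $\gamma (1 + 3 / m) < 1$, the values of
$\Theta$ lie in $B_Y$.

Let $j$ be the number of entries of $\lambda = \lambda(v, \omega)$ that do not exceed $n$. Then
$e_{\lambda|j} \in Y_{n + 1}$. If $j < J$, then $N(v, \omega b_j) > n$, and so $a_n(v) \ge \omega b_j \ge e^{-h} b_j$.
Thus in any case $\dist(e_{\lambda}, Y_{n + 1}) \le e^h a_n(v)$. Integration gives the required estimate of the distance.

\emph{Absence of coincidence points.} Fix $v = (u_n) \in X$, and put $N_j = N(v, b_{j - 1})$ for $1 \le j \le J$ and
$\theta = \gamma / h$. For a sequence $\nu = (n_1, n_2, \ldots)$ let $\ell(\nu)$ be the largest integer
$q \in [0, |\nu|]$ such that $n_j \ge N_j$ for all $j \le q$. For $0 \le i < J$ define a linear functional $\phi_i$ on the
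basis vectors by
\[
\phi_i(e_{\nu}) = \begin{cases}
|\nu| + \theta, & \text{if } |\nu| \le \min \{ \ell(\nu), i \}, \\
\min \{ \ell(\nu), i \}, & \text{otherwise}.
\end{cases}
\]
Note that $\phi_0 = 0$. Let $\lambda$ be a leaf and $q = \min \{ \ell(\lambda), i \}$. Then
$\phi_i(e_{\lambda|j}) = j + \theta$ for $1 \le j \le q$ and $\phi_i(e_{\lambda|j}) = q$ for $q < j \le J$. By
(\ref{Gamma}) one has $q - j \le \theta (1 + e^{(q - j) h})$. Hence
\[
|q - j - \theta| \le \theta e^{(q - j) h} \le \theta e^{i h} b_j \quad (1 \le j \le q), \qquad
q \le \theta (1 + e^{i h}) b_0.
\]
Therefore $\phi_i$ extends to $Y$, and
\begin{equation} \label{NormPhi}
\| \phi_i \| \le \theta (1 + e^{i h}).
\end{equation}

Put $\phi = \phi_{J - 1}$. One has $\ell(\lambda(v, \omega)) = J$ for every $\omega$, so
$\phi(\Theta_0(v)) = J - 1 = m^2$ and
\[
\phi(\Theta(v)) = \gamma (m^2 + 3 m).
\]
If $n \le N_{i + 1}$ and all entries of $\nu$ are less than $n$, then $\ell(\nu) \le i$. Hence $\phi = \phi_i$ on $Y_n$
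for $n \le N_{i + 1}$. In particular, $\phi(u_n) = 0$ for $n \le N_1$. For $n > N_1$ we estimate $\phi(u_n)$ by
(\ref{NormPhi}), taking the largest $i \le J - 1$ with $N_i < n$. Summing by parts and using
$a_{N_i}(v) < e^{-(i - 1) h}$, one obtains
\begin{align*}
\phi(L v) &\le \theta (1 + e^h) a_{N_1}(v) + \theta \sum_{i = 2}^{J - 1} \big( e^{i h} - e^{(i - 1) h} \big) a_{N_i}(v) \\
&\le \theta \big( 2 + (J - 1)(e^h - 1) \big) < \gamma m \big( 2 + m^2 (h + h^2) \big) = \gamma (m^2 + 3 m).
\end{align*}
Thus $L v \ne \Theta(v)$.
\end{proof}

\subsection{Failure of the multiplier rule}

\begin{theorem} \label{ThSharp}
For any $l \in [0, 1]$ there exist separable Banach spaces $X$ and $Y$, a functional $f_0 \in X^*$ and a mapping
$F = L + \rho_1 + \rho_2$, continuous near zero, with the following properties:
\begin{enumerate}
\item $L \colon X \to Y$ is a bounded linear operator, and $\| L^* y^* \| = \| y^* \|$ for all $y^* \in Y^*$;

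\item $\rho_1(x)$ and $\rho_2(x)$ are $o(\| x \|)$, $\lip \rho_1 \le l$ and $\kappa(\rho_2) \le (1 - l) \gamma$;

\item zero is a point of local minimum of $f_0$ subject to $F(x) = 0$;

\item the equality $\lambda_0 f_0 + L^* y^* = 0$ holds only for $\lambda_0 = 0$ and $y^* = 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all cases $X$ consists of pairs $x = (\xi, v)$, $\xi \in \mathbb{R}$, with the norm $|\xi| + \| v \|$, the operator
$L$ depends only on $v$, and $f_0(x) = \xi$. Then the fourth property follows from the first one. For the third property
it is enough to check that $F(\xi, v) \ne 0$ when $0 < |\xi| < 1 / 4$.

\emph{The case $l = 1$.} We use a variant of the well-known nonexpansive shift in $c_0$ that has no fixed point (see
\cite{GoebelKirk}). Let $v \in Y = c_0$, $L x = v$, $\rho_2 = 0$ and
\[
\rho_1(\xi, v) = - \big( \xi^2, \min \{ |v_1|, \xi^2 \}, \min \{ |v_2|, \xi^2 \}, \ldots \big).
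\]
Then $\| \rho_1(x) \| = \xi^2$ and $\lip \rho_1 \le 1$. The equation $F(x) = 0$ forces $v_j = \xi^2$ for all $j$, which
is possible in $c_0$ only for $\xi = 0$.

\emph{The case $l < 1$.} Denote the objects from (\ref{Quotient}) and proposition~\ref{PrTree} by $X^m$, $Y^m$, $Y^m_n$,
$L_m$ and $\Theta_m$. Let $v = (v_m)_{m \ge 2}$ range over the $\ell_1$-sum of the spaces $X^m$, let $Y$ be the
$\ell_1$-sum of the spaces $Y^m$, and let $L x = (L_m v_m)_{m \ge 2}$. The first property is clear. Choose continuous
functions $w_m \ge 0$ on $(-1/4, 1/4)$ such that $\sum_{m \ge 2} w_m(\xi) = \xi^2$ and $w_m(\xi) = 0$ unless
$2^{- m - 1} < |\xi| < 2^{- m + 1}$. Define
\[
R(\xi, v) = \Big( w_m(\xi) \, \Theta_m \big( v_m / w_m(\xi) \big) \Big)_{m \ge 2},
\]
where a component is zero if $w_m(\xi) = 0$. One has $\| R(\xi, v) \| \le \xi^2$. The components are continuous, and near
a point with $\xi \ne 0$ only finitely many of them are nonzero. So $R$ is continuous. By proposition~\ref{PrTree},
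\begin{equation} \label{NoCoinc}
R(x) \ne L x \quad \text{if } \xi \ne 0.
\end{equation}

Let us show that $\kappa(R) \le \gamma$. Fix integers $m_1 \ge m_0 \ge 3$, and let $(\xi, v) \in Q \subset B_X$ and
$t \le t_0 = 2^{- m_0}$. The components of $R^t(\xi, v)$ with $m < m_0$ vanish. Those with $m > m_1$ vanish unless
$|t \xi| < 2^{- m_1}$, so the sum of their norms is at most $2^{- m_1}$. Since the numbers $k_m$ decrease,
proposition~\ref{PrTree} shows that the distance from $R^t(\xi, v)$ to the finite dimensional subspace
$\bigoplus_{m \le m_1} Y^m_{n + 1}$ does not exceed
\[
k_{m_0} p_n(v) + 2^{- m_1}, \qquad p_n(v) = \sum_{m \le m_1} a_n(v_m).
\]
The seminorms $p_n$ are dominated by the norm and tend to zero pointwise, whence
$\limsup_n \sup_Q p_n \le \chi(Q)$. The set $\bigcup_{t \le t_0} R^t(Q)$ is bounded, so its measure of noncompactness is
at most $k_{m_0} \chi(Q) + 2^{- m_1}$. Letting $m_1 \to \infty$ one gets $\kappa(R) \le k_{m_0}$, and
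$k_{m_0} \to \gamma$ as $m_0 \to \infty$.

Next, for $0 < |\xi| < 1 / 4$ and $\eta \ge 0$ put
\[
\zeta(\xi, \eta) = \begin{cases}
1, & \text{if } \eta \le \xi^2, \\
2 \ln \eta / \ln |\xi| - 3, & \text{if } \xi^2 \le \eta \le |\xi|^{3/2}, \\
0, & \text{if } \eta \ge |\xi|^{3/2}.
\end{cases}
\]
Let $\pi(\xi, y) = \zeta(\xi, \| y \|) y$ and $\pi(0, y) = 0$ for $y \in Y$. Then $\| \pi(\xi, y) \| \le |\xi|^{3/2}$, and
$\pi$ is continuous. In the middle region
\[
\eta \left| \frac{\partial \zeta}{\partial \eta} \right| = \frac{2}{\big| \ln |\xi| \big|}, \qquad
\eta \left| \frac{\partial \zeta}{\partial \xi} \right| \le \frac{4 |\xi|^{1/2}}{\big| \ln |\xi| \big|}.
\]
Hence the local Lipschitz constant of $\pi$ at a point with $\xi \ne 0$ is at most $1 + o(1)$ as $\xi \to 0$, uniformly in
$y$. A segment either lies in the hyperplane $\xi = 0$, where $\pi$ vanishes, or meets it at most once. Therefore
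$\lip \pi \le 1$.

Finally, put $\rho_1(x) = - l \pi(\xi, L x)$ and $\rho_2 = - (1 - l) R$. The second property holds, since $\| L \| = 1$.
Suppose that $F(x) = 0$ and $\xi \ne 0$. Then $(1 - l \zeta) L x = (1 - l) R(x)$, where
$\zeta = \zeta(\xi, \| L x \|) \in [0, 1]$. It follows that $\| L x \| \le \| R(x) \| \le \xi^2$. Thus $\zeta = 1$ and
$L x = R(x)$, contrary to (\ref{NoCoinc}).
\end{proof}

\begin{remark}
(i) For the problems of theorem~\ref{ThSharp}, example~\ref{ExLinear} gives $c(\psi, X) \ge 1$, while (\ref{Rule})
fails. By theorem~\ref{ThMain} one must have $\lip \rho_1 = l$, $\kappa(\rho_2) = (1 - l) \gamma$ and $c(\psi, X) = 1$.
Thus (\ref{Condition}) cannot be made non-strict, and neither of its coefficients can be decreased. This statement refers
to the class of all Banach spaces. We do not determine the best constant for individual spaces.

\noindent(ii) In definition~\ref{DefApprox}, weak${}^*$ upper semicontinuity in $y^*$ cannot be replaced by norm
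continuity. Indeed, for the problem with $l = 0$ the function
$\psi(y^*, x) = \langle y^*, L x \rangle + \xi^2 \| y^* \|$ is convex in $x$ and satisfies (\ref{Approx}) with
$\rho = 0$. Moreover, $c(\psi, X) \ge 1$ and $\partial \psi(y^*, 0) = \{ L^* y^* \}$, so (\ref{Rule}) fails.
\end{remark}

\end{document}
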